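# Team Order with Elo Ratings: A Sharp Complexity Threshold at Target Probability $1-e^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Team Order problem, a captain assigns $n$ players to $n$ known opponents in order to win a majority of the independent matches. We study the complexity of deciding whether some line-up wins with probability at least $q$, for a fixed rational $q\in(0,1)$, when the players have skill levels. Our main result is a dichotomy for the Bradley–Terry (Elo) model with rational strengths given in binary. The problem is NP-complete if $q<1-e^{-2}\approx0.865$. If $q>1-e^{-2}$, it can be solved exactly in deterministic polynomial time, with a degree that depends on $q$. When all strengths lie within a fixed factor $C>1$ of each other, it is NP-complete for $q<1/2$ and polynomial for $q>1/2$. If the winning probabilities are only required to be monotone in skill, it is NP-complete for every $q$. The algorithm rests on a structure theorem, which places an optimal Bradley–Terry line-up among the paths of a planar grid.

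## 1 Introduction

Many team competitions are decided by a series of one-on-one matches, and a captain who knows the opposing order may choose who plays whom. Aziz, Gan, Lisowski and Pourmiri [1] formalized this choice as the *team order problem*: find a perfect matching that maximizes the probability of winning more than half of the matches. They gave an additive approximation scheme for instances whose fractional probabilities are bounded away from 0 and 1, and they conjectured that the exact problem is hard. They also asked what happens when each player has an objective level of skill.

The second question matters because a captain usually knows ratings and not an arbitrary table of probabilities. In the Bradley–Terry model [3], which underlies Elo ratings, a player of strength $a$ beats a player of strength $b$ with probability $a/(a+b)$. Playing in order of strength can be a poor choice here, since it may pay to sacrifice some matches. We address the following questions.

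> *Which matches should a rated team sacrifice? Do ratings make it possible to find the best line-up efficiently?*

**Contributions.** We first show that every Bradley–Terry instance has an optimal line-up that is a monotone path in an explicit grid with $O(n^2)$ vertices (Theorem 1). We use the grid to compute an exactly optimal line-up in polynomial time, provided that its winning probability lies in a fixed closed subinterval of $(1-e^{-2},1)$ (Theorem 2). We then prove matching hardness results (Theorem 3). For a fixed rational target $q\in(0,1)$, this gives the following classification.

| Winning probabilities | NP-complete | Polynomial time |
|---|---|---|
| Monotone in skill | every $q$ | |
| Bradley–Terry | $q<1-e^{-2}$ | $q>1-e^{-2}$ |
| Bradley–Terry, strengths within a fixed factor $C>1$ | $q<1/2$ | $q>1/2$ |

Each row confirms the hardness conjecture of [1], and the first row covers the skill model suggested there. The second row covers every rational target, because $1-e^{-2}$ is irrational.

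The reductions start from PARTITION, so they use numbers written in binary. The degree of the running time depends on $q$, and in the last row also on $C$. We obtain it by compactness and do not compute it.

## 2 Related Work

**Team Competitions.** Tang et al. [12] study incentives in team competitions. The closest structural result is due to Broadie and Petkova [4], who replace the logistic rating curve by a linear one. All line-ups then have the same expected score. By exchanging pairs of players, they show that the sorted or the reversed order is optimal unless the required score is near the mean. Our analysis also begins with an exchange of two players, but for the logistic curve the direction of improvement depends on the pair. Sacrifices go back to the story of Tian Ji's horse race, which Mackenzie [9] analyzes for random strengths.

**Stochastic Optimization.** De [6] gives approximation schemes for knapsack problems with Bernoulli sizes by matching moments. Nikolova et al. [10] use the quasi-convexity of a Gaussian threshold objective, on the favourable side of the mean, to solve a path problem in quasi-polynomial time. The same curvature explains our threshold $1/2$, although an exact algorithm cannot replace the score by a Gaussian. Goldberg and Rudolf [7] encode subset sum in the peak of a probabilistic objective, and our reductions follow this general idea.

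**Sums of Bernoulli Variables.** We derive the constant $1-e^{-2}$ from a cubic inequality that Hillion and Johnson [8] proved in their work on the Shepp–Olkin entropy conjecture.

## 3 The Team Order Problem with Skill Levels

We use the following setting.

- Teams $T_1$ and $T_2$ have $n$ members each, called *players* and *opponents*. Player $i$ beats opponent $j$ with rational probability $p_{ij}$, and matches are independent.
- A *line-up* is a perfect matching $M$. We write $X_M$ for the number of matches won by $T_1$ and put $L=\lfloor n/2\rfloor+1$. Then $\operatorname{win}(M)=\Pr[X_M\ge L]$ and $\mathrm{opt}=\max_M\operatorname{win}(M)$.
- An instance is *monotone* if the teams can be indexed so that $p_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$.
- A *Bradley–Terry instance* is given by positive rational strengths, with $p_{ij}=a_i/(a_i+b_j)$. The *odds* of a match $e=(a,b)$ are $r_e=a/b$. The *spread* is the ratio of the largest to the smallest of the $2n$ strengths.

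> **TEAM ORDER$(q)$**
>
> Input: An instance, with all numbers in binary.
>
> Question: Is $\mathrm{opt}\ge q$?

**Example 1.** Let the players have strengths $1,4,16$ and the opponents $2,8,32$. The sorted line-up wins with probability $7/27\approx0.26$. The line-up $(1,32),(4,2),(16,8)$ sacrifices one match and wins with probability $136/297\approx0.46$.

Write $\bar p=1-p$. The generating function of $X_M$ is $\prod_{e\in M}(\bar p_e+p_ez)$. It can be expanded in polynomial time, so the problem is in NP [1]. For a Laurent series $Q$ with absolutely summable coefficients $Q_k$, define
$$W(Q)=\sum_{k\ge L}Q_k,\qquad \langle Q\rangle=Q_{L-1}.$$
Then
$$W\big((z-1)Q\big)=\langle Q\rangle. \tag{1}$$

A Bradley–Terry instance is *generic* if its $n^2$ odds are distinct. For optimization we may assume this. Indeed, all values $\operatorname{win}(M)$ are multiples of $1/D$, where $D$ is the product of the denominators of the $p_{ij}$. Multiply $a_i$ by $(1+t)^{ni}$ and $b_j$ by $(1+t)^j$, for a small enough $t>0$ of polynomial bit length. This separates the odds and changes each value by less than $1/(3D)$. Hence an optimum of the new instance is an optimum of the old one.

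## 4 The Structure of Optimal Line-ups

In this section all instances are Bradley–Terry. Two matches $e=(a,b)$ and $f=(a',b')$ are *aligned* if $(a-a')(b-b')>0$, and *crossed* if this product is negative. Given a line-up that contains both, let $R$ be the generating function of its other matches, and put
$$s(e,f)=r_er_fR_{L-2}-R_{L-1}.$$

**Lemma 1.**

1. *Replacing a crossed pair $e,f$ by the aligned pair on the same contestants changes the winning probability by a positive multiple of $s(e,f)$. It does not change $s(e,f)$.*
2. *If $s(e,f)\ge0$ and a third match $g$ has $r_g>r_f$, then $s(e,g)\ge0$.*

*Proof.* The generating function of $e$ and $f$ is
$$z+t(z-1)(\theta z-1),\qquad \theta=\frac{aa'}{bb'},\quad t=\frac{bb'}{(a+b)(a'+b')}. \tag{2}$$
Exchanging the opponents preserves $\theta$, and $t$ is larger for the aligned pair. By (1), the winning probability is $W(zR)+t\,s(e,f)$. This proves the first claim.

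Let $S$ be the generating function of the matches other than $e,f,g$. Then
$$(1+r_g)s(e,f)=r_er_fr_gS_{L-3}-S_{L-1}+(r_er_f-r_g)S_{L-2}.$$
Hence $(1+r_f)s(e,g)-(1+r_g)s(e,f)=(r_g-r_f)(1+r_e)S_{L-2}\ge0$. ∎

Now let the instance be generic, with $a_1<\dots<a_n$ and $b_1<\dots<b_n$. Among the optimal line-ups, let $O$ maximize $\sum_{(a,b)\in O}ab$. Aligning a crossed pair increases this sum. So two matches of $O$ are aligned exactly when $s(e,f)\ge0$.

We remove the matches of $O$ one at a time, as one dismantles a threshold graph [5]. Compare the remaining matches of highest and lowest odds.

- If they are aligned, Lemma 1 shows that the highest is aligned with all the remaining matches. Remove it and call it *regular*.
- Otherwise, Lemma 1 shows that the lowest is crossed with all the remaining matches. Remove it and call it a *sacrifice*.

The last match counts as regular. A sacrifice pairs the weakest remaining player with the strongest remaining opponent, since it has the lowest odds and is crossed with every other remaining match. Every regular match has higher odds than every sacrifice.

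**The grid.** Let $\Delta_j$ consist of the matches $(a_{t+j},b_t)$ with $1\le t\le n-j$. For $i,j\ge0$ with $i+j\le n$, let $V(i,j)$ be the set of contestants in the $n-i-j$ matches of $\Delta_j$ with lowest odds. The grid $\Gamma$ has the vertices $(i,j)$ and two kinds of arcs.

- The horizontal arc $(i-1,j)\to(i,j)$ is labelled by the match of $\Delta_j$ with the $i$th highest odds.
- The vertical arc $(i,j-1)\to(i,j)$ exists if $V(i,j)$ is $V(i,j-1)$ without its weakest player and strongest opponent. It is labelled by the match between those two.

Each arc removes the two contestants of its label. So every path from $(0,0)$ to the line $i+j=n$ is a line-up.

**Theorem 1.** *In a generic Bradley–Terry instance, the optimal line-up $O$ is a path of $\Gamma$. The path lists the matches in their order of removal. Regular matches are horizontal arcs and sacrifices are vertical arcs.*

*Proof.* Suppose that $i$ regular matches and $j$ sacrifices have been removed. We show by induction that some set $I\subseteq\{1,\dots,n-j\}$ has the following properties.

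(a) The remaining contestants are $a_{t+j}$ and $b_t$ for $t\in I$.

(b) Every match of $\Delta_j$ with index outside $I$ has higher odds than every remaining match of $O$.

Matching in sorted order minimizes the highest odds. So (a) and (b) imply that the remaining contestants form $V(i,j)$, which gives the theorem. Both properties hold initially.

A regular match is aligned with all the remaining matches, so it pairs contestants of equal rank. It is therefore $(a_{t+j},b_t)$ for some $t\in I$. Deleting $t$ preserves (a) and (b).

A sacrifice is $f=(a_{\min I+j},b_{\max I})$. We claim that $I$ is then an interval. Otherwise, take $t\notin I$ between $\min I$ and $\max I$. The match $g$ of $b_t$ was removed while a stronger opponent remained, so $g$ is regular. Since $g$ is aligned with $f$, its player is weaker than all remaining players. Since $g$ is aligned with the match of $b_{\min I}$, its player is stronger than one of them. This is a contradiction.

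Thus $I'=I\setminus\{\max I\}$ satisfies (a) for $j+1$. If $t\le n-j-1$ lies outside $I'$, then $t$ or $t+1$ lies outside $I$. The odds $a_{t+j+1}/b_t$ exceed both $a_{t+j}/b_t$ and $a_{t+j+1}/b_{t+1}$, so (b) holds too. ∎

Fix an endpoint $(n-k,k)$. A path to it has $n$ *coordinates*: its $i$th horizontal arc is *column* $i$, and its $j$th vertical arc is *row* $j$. We identify the path with the set $Z$ of unit cells below it. Let $d(Z)\in\mathbb R^n$ be the vector of logarithms of its odds.

**Lemma 2.** *In any subgraph of $\Gamma$, the paths from $(0,0)$ to $(n-k,k)$ are closed under union and intersection. For two such paths, the vectors*
$$u=d(Z)-d(Z\cap Z'),\qquad u'=d(Z')-d(Z\cap Z')$$
*have disjoint supports. They are nonnegative on columns and nonpositive on rows, and $d(Z\cup Z')=d(Z\cap Z')+u+u'$.*

*Proof.* Union and intersection are the upper and lower envelopes of the two paths. In each coordinate, one envelope uses the arc of $Z$ and the other uses the arc of $Z'$. It remains to check the signs.

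Enlarging $Z$ moves columns up. Suppose that column $i$ moves from height $j$ to $j+1$. Choose an index $t_0$ outside the $i$ highest matches of $\Delta_j$. Map each index $t<t_0$ to $t$, and each $t>t_0$ to $t-1$. This sends those matches to distinct matches of $\Delta_{j+1}$ with higher odds, so the odds of the column increase.

Enlarging $Z$ moves rows left. The set $V(i,j-1)$ grows as $i$ decreases, so the odds of a row can only decrease. ∎

## 5 Exact Algorithm for Favourites

**Theorem 2.** *For every $\gamma>0$, a deterministic polynomial-time algorithm finds an optimal line-up in each Bradley–Terry instance with*
$$1-e^{-2}+\gamma\le\mathrm{opt}\le1-\gamma.$$
*For every $\gamma>0$ and $C>1$, the same holds for Bradley–Terry instances of spread at most $C$ with $1/2+\gamma\le\mathrm{opt}\le1-\gamma$.*

### 5.1 High-level Ideas

Lemma 2 provides a lattice of line-ups, which suggests submodular minimization. The function that we minimize is the amount of outside help that a line-up needs in order to reach a given winning probability.

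Put $\omega(z)=(z-z^{-1})/2$. For a vector $d$ of log-odds, let $P_d$, $\mu(d)$ and $\sigma(d)^2$ be the generating function, mean and variance of the score. Define
$$F(d,y)=W\big(P_d\,e^{y\omega}\big).$$
Then $F(d,0)$ is the exact winning probability. The factor $e^{y\omega}$ has coefficients of both signs. It adds $y$ to the mean and nothing to the variance. For a level $v$, the help $Y(d)$ will be defined by $F(d,Y(d))=v$.

Informally, a deeper sacrifice lowers the variance, and for a favourite two reductions in variance reinforce each other. We turn this into exact submodularity of $Y$ on a subgraph of $\Gamma$ that contains $O$. The reinforcement can fail for a weaker favourite. The extreme case is a team that needs one success from a Poisson variable of mean 2, and such a team wins with probability $1-e^{-2}$.

### 5.2 Preliminary Results

The lemmas of this subsection are proved in the appendix. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

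**Large variance.** Here we use a local limit theorem with differences.

**Lemma 3.** *Consider a sequence of sums of independent Bernoulli variables, with generating functions $P$, means $\mu$ and variances $\sigma^2\to\infty$. Suppose that $y=O(\sigma^2)$ and $(\mu+y-L)/\sigma\to\tau\in\mathbb R$. Let $Q=Pe^{y\omega}$. Then $W(Q)\to\Phi(\tau)$, and for fixed integers $k\ge0$ and $j$,*
$$\sigma^{k+1}\big\langle(z-1)^kz^jQ\big\rangle\to\varphi^{(k)}(\tau).$$

We will combine it with the identity
$$\varphi'''(\tau)+2\tau\varphi''(\tau)+\tau^2\varphi'(\tau)=\tau\varphi(\tau). \tag{3}$$

**Bounded variance.** The next inequality determines the threshold.

**Lemma 4.** *Let $\pi$ be a probability distribution on $\mathbb Z$ that is a limit of integer translates of sums of independent Bernoulli variables, where the variances of the sums are bounded. If $1-e^{-2}<\sum_{k\ge0}\pi_k<1$, then $\pi_{-1},\pi_0>0$ and*
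$$\kappa(\pi):=\pi_0^2\pi_{-2}+\pi_0^2\pi_{-1}-\pi_0\pi_{-1}^2-\pi_{-1}^2\pi_1>0.$$

**Guessing a monotone sequence.** The following lemma uses geometric blocks in the manner of Birgé [2].

**Lemma 5.** *Fix a rational $\eta\in(0,1]$. Given $N\le n$ and a rational $x_1>0$, one can list sequences of $N$ intervals in polynomial time, so that every sequence $x_1\ge\dots\ge x_N\ge0$ lies in a listed sequence of total length at most $\eta\sum_i x_i$.*

### 5.3 The Algorithm

The *risk* of an arc with winning probability $p$ is $\bar p$ if the arc is horizontal, and $p$ if it is vertical. Along $O$, the risks of the columns increase, and so do those of the rows.

Fix an integer $m$. We define two subgraphs of $\Gamma$, called *frames*, whose paths end where $O$ ends. To *freeze* a coordinate is to keep only the arc that $O$ uses there. The other coordinates are *free*. The *narrow frame* is obtained in two steps.

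1. Freeze the last $m$ columns and the last $m$ rows, or all of them if there are fewer.
2. Apply Lemma 5 with $\eta=m^{-2}$ to the column risks and to the row risks of $O$, each read backwards. In each free coordinate, keep the arcs whose risk lies in the resulting interval.

The *wide frame* has a third step.

3. Freeze the first arc of $O$ whose risk exceeds $1/3$. Coordinates before it are *outer*, and those after it are *inner*. If there is no such arc, all coordinates are outer. Let $p^*$ be the winning probability of the last regular match. Keep only the arcs with
   - risk at most $1/3$ in free outer coordinates,
   - $p\in[p^*,3/4]$ in free inner columns,
   - $p\in[1/4,p^*]$ in free inner rows.

A frame is determined by its endpoint, $O(m)$ arcs and two sequences from Lemma 5. For fixed $m$, we can therefore list polynomially many candidates that include both frames, without knowing $O$.

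Let $\mathcal B$ be the smallest axis-parallel box that contains $d(Z)$ for all paths $Z$ of the frame. Put $A=\lceil\sqrt{2/\gamma}\rceil$. We look for $Y(d)$ in the interval
$$J(d)=\begin{cases}[-1/m,\ 1/m]&\text{for the narrow frame,}\\ [L-\mu(d),\ L-\mu(d)+A\sigma(d)]&\text{for the wide frame.}\end{cases}$$

**Lemma 6.** *In either setting of Theorem 2 there is an $m$, depending only on $\gamma$ or on $\gamma$ and $C$, with the following property. In every generic instance of that setting with $n\ge m$, one of the two frames contains $O$, has $0\in J(d(O))$, and satisfies the following whenever $|v-\mathrm{opt}|\le m^{-2}$.*

1. *For each $d\in\mathcal B$, we have $\partial_yF\ge1/n$ on $J(d)$, and $F(d,y)=v$ at an interior point $y=Y(d)$ of $J(d)$.*
2. *The function $Z\mapsto Y(d(Z))$ is submodular on the paths of the frame.*

*Proof.* We first give a criterion for submodularity, assuming property 1. By the implicit function theorem, $Y$ is smooth. Let $Q=P_de^{y\omega}$, and for a direction $u$ put
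$$f_u=\sum_cu_c\frac{p_c\bar p_c}{\bar p_c+p_cz},\qquad f_*=\frac{1+z^{-1}}2,\qquad \alpha_u=\frac{\langle f_uQ\rangle}{\langle f_*Q\rangle}.$$
Then $\partial_uQ=(z-1)f_uQ$ and $\partial_yQ=(z-1)f_*Q$. By (1), we get $\partial_yF=\langle f_*Q\rangle$ and $\partial_uY=-\alpha_u$. If $u$ and $u'$ have disjoint supports, differentiating $F(d,Y(d))=v$ a second time gives
$$-\partial_yF\cdot\partial_u\partial_{u'}Y=H(u,u'):=\big\langle(z-1)(f_u-\alpha_uf_*)(f_{u'}-\alpha_{u'}f_*)Q\big\rangle. \tag{4}$$
It suffices to show that $H(u,u')\ge0$ throughout $\mathcal B$ for the vectors of Lemma 2. Integrating over the parallelogram that they span then gives property 2. Note that $H$ is bilinear.

Suppose now that no $m$ works, and take counterexamples with $m\to\infty$. Passing to a subsequence, we may assume that $\sigma_O^2=\operatorname{Var}X_O$ either stays bounded or tends to infinity. With bounded spread only the second case occurs, because $n\ge m$. Since $1/2\le\mathrm{opt}\le1-\gamma$, Chebyshev's inequality gives $\mathbb EX_O-L=O(\sigma_O)$.

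We show that one frame works for all large $m$, which is a contradiction. Limits below are taken along arbitrary choices of $v,d,y$ and directions, after passing to a subsequence on which the bounded quantities converge. Strict inequalities in the limit therefore hold for all choices once $m$ is large.

**Case 1: bounded variance.** We use the narrow frame, which contains $O$. We may assume that the law of $X_O-L$ converges in total variation to a distribution $\pi$. Lemma 4 applies to $\pi$.

The second largest column risk of $O$ stays away from 1. Otherwise, along a subsequence, two regular matches have $p\to0$. Then $s\to-\pi_{-1}<0$ for this pair, although it is aligned. Likewise, two sacrifices cannot have $p\to1$, since then $R_{L-2}\to\pi_0$ and $s\to\infty$ for a crossed pair.

A match of risk $x$ has variance $x(1-x)$. It follows that the total risk of $O$ is bounded, and that each free risk of $O$ is $O(1/m)$. Throughout $\mathcal B$, the probabilities differ from those of $O$ by $O(m^{-2})$ in total. Hence all free risks tend to zero, and $|F(d,0)-v|=O(m^{-2})$.

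For $|y|\le1/m$, the coefficients of $z^{-L}Q$ converge to $\pi$ in $\ell^1$. Thus $\partial_yF\to(\pi_{-1}+\pi_0)/2>0$, which gives property 1.

Let $e_c$ be the unit vector of coordinate $c$. The vectors of Lemma 2 are nonnegative combinations of the directions $e_c$ for free columns and $-e_c$ for free rows. For these directions, $f_u/(p_c\bar p_c)$ converges in $\ell^1$ to $z^{-1}$ and $-1$, respectively. In both cases,
$$\frac{f_u-\alpha_uf_*}{p_c\bar p_c}\longrightarrow\frac{\pi_{-1}z^{-1}-\pi_0}{\pi_{-1}+\pi_0}.$$
For two such directions with coordinates $c\ne c'$, substitution in (4) gives
$$\frac{H(u,u')}{p_c\bar p_c\,p_{c'}\bar p_{c'}}\longrightarrow\frac{\kappa(\pi)}{(\pi_{-1}+\pi_0)^2}>0.$$

**Case 2: large variance.** We use the wide frame. By Lemma 3, $R_{L-1}/R_{L-2}\to1$ for every pair of matches of $O$. So the product of the odds is at least $1-o(1)$ for aligned pairs, and at most $1+o(1)$ for crossed pairs.

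We first check that $O$ survives step 3. If the arc frozen there is a sacrifice, its odds exceed $1/2$. Later matches have higher odds and are crossed with it, so their odds lie in $[1/2,3]$. If that arc is regular, its odds are below 2. Later matches have lower odds and are aligned with it, so their odds lie in $[1/3,2]$. Thus the inner matches have $p\in[1/4,3/4]$, and the other conditions hold by definition.

Regular matches are pairwise aligned and sacrifices are pairwise crossed. Hence all but two risks of $O$ are at most $2/3$, and the total risk is at most $3\sigma_O^2+2$. Throughout $\mathcal B$, the probabilities therefore differ from those of $O$ by $o(\sigma_O^2)$ in total. Writing $\sigma=\sigma(d)$, we get $\sigma\sim\sigma_O$ and $y=O(\sigma^2)$ on $J(d)$.

Lemma 3 now applies with $\tau\in[0,A]$, and it gives $F\to\Phi(\tau)$ and $\sigma\partial_yF\to\varphi(\tau)$. Since $\Phi(0)=1/2$ and $\Phi(A)\ge1-\gamma/2$, property 1 follows. Moreover, $\tau>0$ at $y=Y(d)$. Applying Lemma 3 to $O$ with $y=0$ shows that $0\in J(d(O))$.

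All paths of the frame use the same contestants in their inner matches. So the sum of the inner log-odds is constant. Each vector of Lemma 2 is thus a nonnegative combination, within its own support, of the three kinds of directions in the table below.

For each kind, write $f_u=\nu G/E$, where $E$ is the product of the factors $\bar p_c+p_cz$ over the support of $u$. Put $\beta=-\big(G/(Ef_*)\big)'(1)$. We abbreviate $p=p_c=\frac12+x$ and $p'=p_{c'}=\frac12+x'$.

| Direction $u$ | $\nu$ | $G$ | $\beta$ |
|---|---|---|---|
| $e_c$, outer column | $p\bar p$ | $1$ | $x$ |
| $-e_c$, outer row | $p\bar p$ | $-1$ | $-x$ |
| $e_c-e_{c'}$, inner column and inner row | $p-p'$ | $\bar p\bar p'-pp'z$ | $\frac14-x^2-xx'-x'^2$ |

Step 3 ensures that $\nu\ge0$ and $\beta\ge1/16$ throughout $\mathcal B$. If $\nu=0$, then $f_u=0$, so assume $\nu>0$.

Let $O_k$ denote $(z-1)^k$ times a Laurent polynomial with bounded degrees and coefficients. We have $G-G(1)Ef_*=-\beta(z-1)+O_2$. Put $\tilde\alpha=\alpha_u/\nu-G(1)$. Lemma 3, applied to $Q/E$ and to $Q$, gives $\sigma\tilde\alpha\to-\beta\varphi'(\tau)/\varphi(\tau)=\beta\tau$. Therefore
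$$\frac E\nu(f_u-\alpha_uf_*)=-\beta\Big(z-1+\frac{\tau+o(1)}\sigma\Big)+O_2+\sigma^{-1}O_1.$$

Take two directions with disjoint supports, and mark the data of the second by primes. Then $EE'$ consists of at most four distinct factors of $P_d$, so Lemma 3 applies to $Q/(EE')$. Together with (3), it gives
$$\frac{\sigma^4H(u,u')}{\nu\nu'}\longrightarrow\beta\beta'\,\tau\varphi(\tau)>0.$$
This completes the proof. ∎

**Algorithm 1.**

1. If $n<m$, try all line-ups. Otherwise, make the instance generic, compute its common denominator $D$, and build $\Gamma$.
2. For each candidate frame and each interval $[i/m^2,(i+1)/m^2]\subseteq[0,1]$, run a binary search over the multiples $v$ of $1/D$ in the interval. To test $v$, find a path $M$ that minimizes $Y$ with error less than $1/D$, and check whether $\operatorname{win}(M)\ge v$.
3. Return the best line-up seen, or any line-up if none was seen.

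*Proof of Theorem 2.* Choose $m$ by Lemma 6 for $\gamma/2$ and $2C$, which allows for a sufficiently small perturbation. We analyze the frame of Lemma 6 and an interval that contains $\mathrm{opt}$. Every other run is stopped if it fails or exceeds the same polynomial time bound.

We can evaluate $F$ to any precision in polynomial time by truncating the exponential series, since $|y|=O(n)$ and $\omega$ has coefficient norm 1 in $\ell^1$. By property 1, bisection computes a rational $\widetilde Y(Z)$ within $\epsilon$ of $Y(d(Z))$. The time is polynomial in the input size and $\log(1/\epsilon)$.

For incomparable sets, $|Z\cup Z'|^2+|Z\cap Z'|^2\ge|Z|^2+|Z'|^2+2$. So $\widetilde Y(Z)-2\epsilon|Z|^2$ is exactly submodular.

A rational submodular function on a family closed under union and intersection can be minimized in polynomial time [11, Section 49.3]. One needs a value oracle, the smallest and largest members, and the smallest member containing each element. Here $|Z|$ is the sum of the heights of the columns, so shortest-path computations find these members. Taking $\epsilon=1/(5Dn^4)$, we minimize $Y$ with error less than $1/D$.

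If $v>\mathrm{opt}$, the test fails. Suppose that $v\le\mathrm{opt}$. Then $Y(d(O))\le0$, so the path $M$ that we find has $Y(d(M))<1/D$.

The right endpoint of $J(d(M))$ is positive. For the wide frame, this holds because Chebyshev's inequality would otherwise give $\operatorname{win}(M)\ge1-A^{-2}>\mathrm{opt}$. So if $Y(d(M))\le0$, property 1 gives $\operatorname{win}(M)\ge v$.

If $Y(d(M))>0$, we use $|\partial_yF|\le1$, which holds because $|f_*Q|\le1$ on the unit circle. It gives $\operatorname{win}(M)>v-1/D$, and hence again $\operatorname{win}(M)\ge v$. Thus the binary search finds an optimal line-up. ∎

For the decision problem, no assumption on $\mathrm{opt}$ is needed.

**Corollary 1.** *For every fixed rational $q\in(1-e^{-2},1)$, TEAM ORDER$(q)$ is in P on Bradley–Terry instances. If the spread is at most a constant $C$, this holds for every fixed rational $q\in(1/2,1)$.*

*Proof.* Repeatedly multiply all strengths of $T_1$ by $1-(1-q)/(2n)$. Each step lowers the optimum by at most $(1-q)/2$, and after polynomially many steps it is below $q$.

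If initially $\mathrm{opt}\ge q$, then one of these instances has its optimum in $[q,(1+q)/2]$. Theorem 2 solves that instance, and the resulting line-up does at least as well in the original one. So we run Algorithm 1 on all the scaled instances, and accept if some output reaches $q$ in the original instance.

For the second claim, note that an instance with optimum above $1/2$ has some odds above 1. The relevant scaling factor is therefore at least $1/C$, and the scaled spread is at most $C^2$. ∎

## 6 Hardness of Team Order

**Theorem 3.** *For fixed rational $q\in(0,1)$, TEAM ORDER$(q)$ is NP-complete on each of the following classes:*

1. *Bradley–Terry instances, if $q<1-e^{-2}$;*
2. *Bradley–Terry instances of spread at most $C$, for any fixed $C>1$, if $q<1/2$;*
3. *monotone instances, for every $q$.*

We reduce from PARTITION. Given positive integers $w_1,\dots,w_m$ with sum $w$, it asks whether $\sum_gx_gw_g=0$ for some $x\in\{\pm1\}^m$. We may assume that $m$ is large. Put $\varepsilon=w^{-c}$ for a large integer constant $c$. The notation $O^*(\cdot)$ hides a polynomial in $w$ that does not depend on $c$.

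Each construction depends on $\varepsilon$ and on parameters $\xi=(r,\theta_1,\dots,\theta_m)$. It has $m$ gadgets of two matches each. Gadget $g$ can be arranged in two ways, with generating functions
$$G_g\pm\delta_g(z-1)(\theta_gz-1).$$
Choosing signs $x\in\{\pm1\}^m$ gives a *standard* line-up. Let $P$ be the product of all the $G_g$ and of the generating function of the matches outside the gadgets. Expanding and using (1), we get
$$\operatorname{win}(x)=F_0+\sum_gx_g\delta_g\Lambda_g+\sum_{g<h}x_gx_h\delta_g\delta_hK_{gh}+O\Big(\big(\textstyle\sum_g\delta_g\big)^3\Big), \tag{5}$$
where
$$F_0=W(P),\qquad\Lambda_g=\Big\langle(\theta_gz-1)\frac P{G_g}\Big\rangle,\qquad K_{gh}=\Big\langle(z-1)(\theta_gz-1)(\theta_hz-1)\frac P{G_gG_h}\Big\rangle.$$

In each construction, the probabilities in standard line-ups are rational functions of $(\xi,\varepsilon)$ that extend to $\varepsilon=0$. Near the points we use, their first and second derivatives are $O^*(1)$. The same then holds for $F_0$, $\Lambda_g$ and $K_{gh}$. The next lemma tunes $\xi$ so that the linear terms of (5) become negligible.

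**Lemma 7.** *Suppose that a construction satisfies the following conditions.*

- *At $\varepsilon=0$, the system $F_0=q$, $\Lambda_1=\dots=\Lambda_m=0$ has a root $\xi_0$. Its Jacobian $\mathcal J$ at this root has $\|\mathcal J^{-1}\|=O^*(1)$.*
- *At this root, all $K_{gh}$ equal a number $-K<0$ with $1/K=O^*(1)$.*
- *For $\xi=\xi_0+O^*(\varepsilon)$, we have $\delta_g=\delta w_g(1+O^*(\varepsilon))$. Here $0<\delta\le\varepsilon$, and $\log(1/\delta)$ is polynomial in the input size.*
- *The values $\xi_0$ and $\delta$ can be computed to any precision in polynomial time.*

*Then we can compute in polynomial time a rational $\xi=\xi_0+O^*(\varepsilon)$ with all $|\Lambda_g|\le\delta^3$, such that some standard line-up reaches $q$ if and only if the PARTITION instance has a solution.*

*Proof.* Put $q'=q-K\delta^2(\frac12\sum_gw_g^2-\frac14)$ and $\Psi(\xi)=(F_0-q',\Lambda_1,\dots,\Lambda_m)$. Then $\Psi(\xi_0)=O^*(\varepsilon)$. On the ball of radius $\sqrt\varepsilon$ about $\xi_0$, the Jacobian of $\Psi$ is $\mathcal J+O^*(\sqrt\varepsilon)$.

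For large $c$, the map $\xi\mapsto\xi-\mathcal J^{-1}\Psi(\xi)$ therefore sends the ball to itself and contracts by a factor $1/2$. Its fixed point is $\xi_0+O^*(\varepsilon)$. Polynomially many rounded iterations give a rational $\xi$ with $\|\Psi(\xi)\|_\infty\le\delta^3$. By (5),
$$\operatorname{win}(x)=q+K\delta^2\Big(\frac14-\frac12\Big(\sum_gx_gw_g\Big)^2+O^*(\varepsilon)\Big).$$
This is at least $q$ exactly when $\sum_gx_gw_g=0$. ∎

For each part of Theorem 3, we verify these conditions and show that some optimal line-up is standard.

In Parts 1 and 2, gadget $g$ has two players $a_g<a_g'$, said to be of *level* $g$. It has a *strong* opponent of strength 1 and a *weak* opponent of strength $b_g=a_ga_g'/\theta_g$. The four possible odds are $a_g$, $a_g'$, $\theta_g/a_g$ and $\theta_g/a_g'$. By (2), the gadget has the required form, with
$$2\delta_g=\frac{(a_g'-a_g)(1-b_g)}{\theta_g(1+a_g)(1+a_g')(1+a_g/\theta_g)(1+a_g'/\theta_g)}. \tag{6}$$
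We also add $N$ players of level 0 and strength $r$, and $N$ more strong opponents. A line-up is standard if each weak opponent $g$ faces a player of level $g$.

### Part 1. Bradley–Terry instances with $q<1-e^{-2}$

*Proof.* Since $-\ln(1-q)<2$, we can fix $N$ such that
$$r_0:=(1-q)^{-1/N}-1<\frac2{N+1}.$$
Put $a_g=\varepsilon^g$ and $a_g'=\varepsilon^g+\varepsilon^{m+1}w_g$. For each $g$ with $m<g\le m+N$, add one player of level $g$ and strength $\varepsilon^g$, and one weak opponent of strength $\varepsilon^{2g}$. Then $n=2(N+m)$ and $L=N+m+1$.

At $\varepsilon=0$ we have $G_g=z$ and $P=z^{N+m}(1+rz)^N/(1+r)^N$. Thus
$$F_0=1-(1+r)^{-N},\qquad\Lambda_g=\frac{\theta_g-Nr}{(1+r)^N}.$$
The root is $r=r_0$ and $\theta_g=\theta_0:=Nr_0$. The Jacobian is diagonal apart from its first column, and its diagonal entries are nonzero constants. At the root,
$$K_{gh}=\frac{\theta_0}{(1+r_0)^N}\Big(\frac{(N+1)r_0}2-1\Big)<0.$$
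By (6), Lemma 7 applies with $\delta=\varepsilon^{m+1}/(2\theta_0)$.

Let $M$ be a nonstandard line-up, and let $\ell(g)$ be the level of the player who faces weak opponent $g$. Put
$$k=\max\Big\{0,\ \min_{g:\,\ell(g)\ne g}\min\{\ell(g),\,2g-\ell(g)\}\Big\}.$$
Every $g$ with $\ell(g)\ne g$ exceeds $k$. So some standard line-up $M'$ agrees with $M$ on the weak opponents $1,\dots,k$.

Let $S$ be the number of wins in $M'$ by players of level at most $k$, plus the number of weak opponents $g>k$. Then
$$\operatorname{win}(M')\ge\Pr[S\ge L]-O(\varepsilon^{k+1}).$$
The constants here and below depend only on $q$.

Couple the two line-ups as follows. The matches of the weak opponents $1,\dots,k$ have the same results in both. So do the matches of players of level at most $k$ who face a strong opponent in both. All other results are independent.

Obtain $S'$ from $S$ by subtracting one for each weak opponent $g>k$ who wins in $M$. Also subtract one for each player of level at most $k$ who wins in $M'$ but faces such an opponent in $M$. Then $X_M=S'$ unless a player of level above $k$ beats a strong opponent in $M$. That event has probability $O(\varepsilon^{k+1})$.

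We claim that $\Pr[S\ge L>S']=\Omega(\varepsilon^k)$. Note that $S=L$ if, among the matches counted by $S$, all those against weak opponents and exactly one other are won. By the choice of $k$, one of two cases occurs.

- A player of level at most $k$ faces a weak opponent $g>k$ in $M$. With probability $\Omega(\varepsilon^k)$, we have $S=L$ and this player supplies the one other win.
- A weak opponent $g>k$ has $2g-\ell(g)\le k$. This opponent wins in $M$ with probability $\Omega(\varepsilon^k)$. Independently, $S=L$ with probability $\Omega(1)$, through a player of level 0.

This proves the claim. Since $S'\le S$, we get
$$\operatorname{win}(M)\le\Pr[S\ge L]-\Omega(\varepsilon^k)+O(\varepsilon^{k+1})<\operatorname{win}(M').$$
So every optimal line-up is standard. ∎

### Part 2. Bounded spread with $q<1/2$

*Proof.* Fix a rational $a\in(0,1)$ with $a^{-2}<C$. Put $N=2m^6$, $a_g=a(1+g\varepsilon)$ and $a_g'=a_g+\varepsilon^2w_g$. Limits are taken as $m\to\infty$. For $r,\theta_g\in[1/2,2]$, every line-up has standard deviation $\sigma=\Theta(m^3)$.

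First let $\varepsilon=0$, and let all $\theta_g$ equal some $\theta\in[1/2,2]$. As $r$ runs through $[1/2,2]$, the value $F_0$ increases from $o(1)$ to $1-o(1)$. It equals $q$ at a unique point $r(\theta)=1+o(1)$. At this point Lemma 3 applies with $\tau=\Phi^{-1}(q)<0$. It gives $\sigma\Lambda_g=(\theta-1)\varphi(\tau)+o(1)$ and, for $h\ne g$,
$$\partial_rF_0=\Theta(\sigma),\qquad \partial_{\theta_g}F_0=O(\sigma^{-1}),$$
$$\partial_r\Lambda_g=O(1),\qquad\partial_{\theta_g}\Lambda_g=\Theta(\sigma^{-1}),\qquad\partial_{\theta_h}\Lambda_g=O(\sigma^{-2}).$$

Eliminating $r$ leaves a matrix with positive diagonal entries $\Theta(\sigma^{-1})$ and other entries $O(\sigma^{-2})$. It is diagonally dominant, since $m=o(\sigma)$. So the inverse Jacobian is $O^*(1)$. Also, $\Lambda_g$ increases at rate $\Theta(\sigma^{-1})$ along the curve $r=r(\theta)$, and it changes sign. Nested bisection therefore finds the unique root $\theta_0=1+o(1)$.

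Write $\theta_0z-1=(z-1)+(\theta_0-1)z$. By Lemma 3, the equation $\Lambda_g=0$ gives $\sigma(\theta_0-1)\to\tau$. Then (3) gives $\sigma^4K_{gh}\to\tau\varphi(\tau)<0$. By (6), Lemma 7 applies with $\delta=\Theta(\varepsilon^2)$. The spread of the resulting instance is $a^{-2}+o(1)<C$.

For a pair of matches in any line-up, put $\vartheta=R_{L-1}/R_{L-2}$. By Lemma 1, an optimal line-up has no crossed pair with $r_er_f>\vartheta$ and no aligned pair with $r_er_f<\vartheta$. Any two line-ups differ in only $O(m)$ match probabilities. So Lemma 3 gives $\vartheta=1+o(1)$ for all of them. It also shows that the derivative of $\vartheta$ in one match probability is $O(1/\sigma)$.

Take an optimal line-up. Some gadget player faces a strong opponent. If a player of level 0 faced a weak opponent, these two matches would be crossed, with odds product $1/a+o(1)>\vartheta$. Hence all players of level 0 face strong opponents.

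Put $\zeta=\max_{g,h}|\theta_g-\theta_h|$. In any line-up with this last property, the gadget players have $m$ matches of odds $a+O(m\varepsilon)$ and $m$ matches of odds $\theta_1/a+O(m\varepsilon+\zeta)$. Consider pairs with one match of each kind. Over all such line-ups and pairs, the values of $\vartheta$ agree up to
$$O\big(m(m\varepsilon+\zeta)/\sigma\big)=o(\varepsilon+\zeta).$$
Now $\Lambda_g$ is the average of $\theta_gR_{L-2}-R_{L-1}$ over the standard line-ups, where $R$ omits gadget $g$. Since $|\Lambda_g|\le\delta^3$, each $\theta_g$ lies within $o(\varepsilon)$ of the range of these values of $\vartheta$. It follows that $\zeta=o(\varepsilon)$, and that $\vartheta=\theta_g+o(\varepsilon)$ for every such pair and every $g$.

Call weak opponent $g$ *misplaced* if it faces a player of level $h\ne g$. Suppose that, in addition, a player of level $g$ faces a strong opponent. These two matches have odds product $\theta_g(1+(h-g)\varepsilon+o(\varepsilon))$. They are crossed if $h>g$ and aligned if $h<g$. Either case contradicts optimality.

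So if $g$ is misplaced, both players of level $g$ face weak opponents, who are then misplaced as well. The number of misplaced opponents is thus at least twice itself, and it must be zero. ∎

### Part 3. Monotone instances

*Proof.* Each team has blocks $0,1,\dots,m$ of two contestants. A player in block $g$ beats an opponent in block $h$ with probability 1 if $g>h$, and with probability 0 if $g<h$. All four probabilities within block 0 equal $r$.

For block $g\ge1$, put $u=\varepsilon$ and $u'=\varepsilon w_g$, and use the probabilities
$$\begin{pmatrix}1-u&1-u-u'-(\theta_g-1)uu'\\ 1&1-u'\end{pmatrix}.$$
The weaker player and the weaker opponent come first. The generating functions of the two arrangements differ by $uu'(z-1)(\theta_gz-1)$, so $\delta_g=\varepsilon^2w_g/2$.

Add $2m-2$ dummy players who always lose and $2m-2$ dummy opponents who always win. The instance is monotone, with $n=4m$ and $L=2m+1$. A standard line-up keeps all blocks intact.

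At $\varepsilon=0$ we have $G_g=z^2$ and $P=z^{2m}(1-r+rz)^2$. Thus
$$F_0=1-(1-r)^2,\qquad\Lambda_g=2\theta_gr(1-r)-r^2.$$
The root is $r_0=1-\sqrt{1-q}$ and $\theta_g=\theta_0:=r_0/(2-2r_0)$. The Jacobian has the same form as in Part 1, and $K_{gh}=-\theta_0(\theta_0+1)r_0^2<0$. So Lemma 7 applies with $\delta=\varepsilon^2/2$.

We may assume that the dummies play each other, because exchanging two certain losses cannot hurt. A line-up that breaks a block then has a certain loss among its other $2m+2$ matches, so it must win all the rest. One of those involves a player of block 0. Its winning probability is therefore at most $r$. Since $r_0<q$, it is worse than every standard line-up. ∎

## 7 Conclusion

Monotonicity in skill leaves TEAM ORDER NP-complete for every fixed target. The Bradley–Terry model forces a planar structure on an optimal line-up, and the decision problem becomes polynomial for every fixed target above $1-e^{-2}$. Unless P = NP, this constant cannot be lowered. When the strengths are within a fixed factor of each other, the threshold is $1/2$.

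Several questions remain open. We have not classified the target $q=1/2$ for bounded spread. Our running time depends on $q$, so the case in which $q$ is part of the input and tends to 1 is not covered. It would also be useful to know whether Bradley–Terry instances below the threshold admit a fully polynomial approximation scheme. Finally, identity (2) is specific to the logistic curve, and other rating models may behave differently.

## Appendix

### Proof of Lemma 3

Put $z=e^{ix/\sigma}$ with $|x|\le\pi\sigma$. Then $\omega(z)=i\sin(x/\sigma)$, so $|e^{y\omega}|=1$. Since $|\bar p+pz|^2=1-2p\bar p(1-\cos(x/\sigma))$, we get $|Q(z)|\le e^{-2x^2/\pi^2}$.

For $|t|\le1$, the third derivative of $\log(\bar p+pe^{it})$ is $O(p\bar p)$. Together with $y=O(\sigma^2)$, this gives, for $|x|\le\sigma$,
$$z^{-L}Q(z)=\exp\Big(i\,\frac{\mu+y-L}{\sigma}\,x-\frac{x^2}2+O(|x|^3/\sigma)\Big).$$
By Fourier inversion and dominated convergence,
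$$\sigma^{k+1}\langle(z-1)^kz^jQ\rangle=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\big(\sigma(z-1)\big)^kz^{j+1-L}Q(z)\,dx\to\frac1{2\pi}\int_{\mathbb R}(ix)^ke^{i\tau x-x^2/2}\,dx.$$
The limit equals $\varphi^{(k)}(\tau)$.

The coefficients of $Q$ are real, decay faster than exponentially, and sum to 1. Integrating the Dirichlet kernel term by term gives
$$W(Q)=\frac12+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\operatorname{Im}\big(Q(e^{it})e^{-i(L-1/2)t}\big)}{2\sin(t/2)}\,dt.$$
Substitute $t=x/\sigma$. The numerator is $O(|x|)$ near zero, so dominated convergence applies again. The limit is
$$\frac12+\frac1{2\pi}\int_{\mathbb R}\frac{\sin(\tau x)}x\,e^{-x^2/2}\,dx=\Phi(\tau).\qquad∎$$

### Proof of Lemma 4

The law of a sum of independent Bernoulli variables is log-concave and unimodal. By Hillion and Johnson [8, Theorem A.2], it also satisfies, for every $k$,
$$(\pi_{k-1}^2-\pi_{k-2}\pi_k)\,\pi_{k+1}\le\pi_{k-1}(\pi_k^2-\pi_{k-1}\pi_{k+1}).$$
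These properties pass to the limit. So the support of $\pi$ is an interval, and by the hypothesis it contains $-1$ and $0$. On the support, the ratios $\rho_k=\pi_{k-1}/\pi_k$ are nondecreasing. Dividing the displayed inequality by $\pi_{k-1}\pi_k\pi_{k+1}$ shows that they are convex in $k$.

A Bernoulli sum $X$ satisfies $\mathbb Ee^{t(X-\mathbb EX)}\le\exp(e^{|t|}\operatorname{Var}X)$. The means of the translates are bounded, because their laws converge and their variances are bounded. By Fatou's lemma, all exponential moments of $\pi$ are finite.

Put $\delta=\rho_0-\rho_{-1}$. If $\delta=0$, monotonicity and convexity force $\rho_k=\rho_0>0$ for all $k\le0$. Then $\pi$ has a geometric left tail, which contradicts the finiteness of all exponential moments. So $\delta>0$, and convexity gives $\rho_k\ge\rho_0+k\delta$ on the support.

Suppose that $\kappa(\pi)\le0$. With $\rho_1=\infty$ if $\pi_1=0$, we have
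$$0\ge\frac{\kappa(\pi)}{\pi_0^2\pi_{-1}}=1-\delta-\frac{\rho_0}{\rho_1}\ge\frac\delta{\rho_0+\delta}-\delta.$$
Hence $\rho_0+\delta\ge1$. Put $\lambda=\max\{2,1/\delta\}$. We claim that
$$\rho_k\ge1+\frac{k-1}\lambda$$
on the support. This is immediate if $\delta\le1/2$. If $\delta>1/2$, then $\rho_k\ge(k+1)\delta\ge(k+1)/2$ for $k\ge-1$, and the claim is trivial for $k<-1$.

Multiplying these bounds gives $\sum_{k\ge0}\pi_k\le\pi_0U_+(\lambda)$ and $\sum_{k<0}\pi_k\ge\pi_0U_-(\lambda)$, where
$$U_+(\lambda)=1+\sum_{j\ge0}\prod_{t=1}^j\Big(1+\frac t\lambda\Big)^{-1},\qquad U_-(\lambda)=\sum_{1\le j<\lambda}\prod_{t=1}^j\Big(1-\frac t\lambda\Big).$$

We first bound $U_+$. Let $\psi(s)=s-1+e^{-s}$. Expanding $e^{\lambda t}$ and using the beta integral gives
$$U_+(\lambda)-1=\lambda\int_0^1e^{\lambda t}(1-t)^{\lambda-1}dt=\sqrt\lambda\int_0^\infty e^{-\lambda\psi(x/\sqrt\lambda)}\,dx.$$
The function $\psi(s)/s^2=\int_0^1(1-u)e^{-us}du$ is decreasing. So $U_+(\lambda)/\sqrt\lambda$ is decreasing in $\lambda$. Since $U_+(2)=(e^2-1)/2$, we obtain
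$$U_+(\lambda)\le(e^2-1)\sqrt{\lambda/8}.$$

Next we show that $U_-(\lambda)\ge\sqrt{\lambda/8}$. Its $j$th term is at least $1-j(j+1)/(2\lambda)$. This gives $U_-\ge1-1/\lambda$ on $[2,4]$ and $U_-\ge2-4/\lambda$ on $[4,20]$. Both bounds are concave in $\sqrt\lambda$, and both are at least $\sqrt{\lambda/8}$ at the endpoints of their intervals. For $\lambda\ge20$, let $j\ge4$ be the largest integer with $j(j+1)\le\lambda$. Then $U_-\ge j/2$ and $\lambda<(j+1)(j+2)\le2j^2$, which gives the bound in this range too.

We conclude that $\sum_{k\ge0}\pi_k\le(e^2-1)\sum_{k<0}\pi_k$. This means that $\sum_{k\ge0}\pi_k\le1-e^{-2}$, contrary to the hypothesis. ∎

### Proof of Lemma 5

Put $\beta=\eta/8$ and $S=\sum_ix_i$. Split the indices into consecutive blocks, where the block that starts at $t$ ends at $\min\{N,\lfloor(1+\beta)t\rfloor\}$. Cut $[0,x_1]$ into pieces at the points $x_1(1+\beta)^{-s}$, stopping at the first point below $\beta x_1/N$. For fixed $\eta$, there are $O(\log n)$ blocks and $O(\log n)$ pieces.

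Guess the pieces that contain the first and last terms of each block. The guessed pieces form a monotone sequence, so there are $2^{O(\log n)}$ possibilities. Assign to every index of a block the interval spanned by its two pieces.

A block that starts at $t$ and has more than one term has at most $2\beta t$ terms. With $x_{N+1}=0$, this gives
$$\sum_{\text{blocks}}|\text{block}|\,(x_{\rm first}-x_{\rm last})\le2\beta\sum_ii\,(x_i-x_{i+1})=2\beta S.$$
A piece that contains $x$ has length at most $\beta x+\beta x_1/N$. So the two pieces of each block add at most $2\beta(1+2\beta)S+2\beta x_1\le5\beta S$ in total. The total length is therefore at most $7\beta S\le\eta S$. ∎
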